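# The Price of Unequal Packet Sizes in Online Energy Minimization Under a Peak Age of Information Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node must keep the age of information (AoI) at a monitor below a threshold. Packets are generated at arbitrary times, with sizes in a known range $[w,\zeta w]$, and the node chooses which packets to send and at what speed. We ask how much energy a causal policy must lose because a smaller packet may arrive later. For power $s^\alpha$ at speed $s$, with $\alpha>1$ fixed and $\zeta\to\infty$, we show that the optimal deterministic competitive ratio is
$$(1+o(1))\,\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\left(\frac{3\zeta}{2\ln\zeta}\right)^{\alpha}.$$
For power $2^s-1$, no causal policy has a finite ratio for any $\zeta>1$, which corrects a bound of Saurav and Vaze. A finite ratio becomes possible if and only if the causal node has at least $\zeta/(1+\ln\zeta)$ times the bandwidth of the offline node. Finally, for power $s^\alpha$ and large $\zeta$, any number of sources that may interleave packets on one link can be served with ratio $(O(\alpha\zeta/\ln\zeta))^\alpha$. With at least $\zeta$ sources, this is tight up to the constant in the base.

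## I. Introduction

Remote control and monitoring systems need a recent picture of the process they observe. A standard measure of recency is the *age of information* (AoI) [2], the time since the newest delivered packet was generated. In safety-critical systems, the AoI must stay below a threshold at all times. A node can ensure this by transmitting quickly, but power grows convexly with speed.

Saurav and Vaze [1] formulated this tradeoff as an online problem, mainly for packets of equal size. In many systems the sizes vary, for example because updates are compressed. This creates a difficulty specific to AoI: a new packet makes all earlier packets unnecessary, so an arrival can *reduce* the work that remains. A node that sends a large packet early wastes energy if a small one follows. A node that waits may have to send the large packet at very high speed.

In this paper, we ask exactly how much this uncertainty costs. Where the cost is infinite, we ask how much extra bandwidth makes it finite.

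### A. Prior Work

The closest work is [1, Section VIII]. For sizes in $[w,W]$, size ratio $\zeta=W/w$, threshold $D$ and power function $P$, Theorem 4 of [1] states that a greedy policy has competitive ratio at most
$$2P(3W/D)/P(w/D)+1. \tag{1}$$
For $P(s)=s^\alpha$, this is $2(3\zeta)^\alpha+1$. The same theorem states that the ratio of every causal policy is unbounded as $\zeta\to\infty$. We know of no later improvement for unequal sizes. Other related work is as follows.

*a) AoI with arbitrary sizes:* For average AoI at a fixed speed, [3] gives a 4-competitive policy for all sizes, without an energy cost. In Section VII we borrow its rule of interrupting only for a packet smaller than the remaining work.

*b) Speed scaling:* In the classical deadline problem [4], [5], every job must be completed, and the ratio for $s^\alpha$ does not depend on job sizes. Schedules that accelerate towards a deadline were used in [6] for random workloads, and hidden deadlines were studied in [7]. Hardy-type inequalities, which we use in Section VIII, appear in the analysis of [5].

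*c) Online search and augmentation:* Our policies spend only as much as the least favourable continuation of the input would justify. This is the threat-based principle of one-way trading [8], where it also produces a logarithm. Giving the causal policy a better link is resource augmentation in the sense of [9].

### B. Our Contributions

Throughout, the size range is known and there is no peak power limit. Let $K_\alpha=(\alpha-1)^{\alpha-1}/\alpha^\alpha$.

1) For $P(s)=s^\alpha$ with fixed $\alpha>1$, the optimal deterministic ratio is asymptotic to $K_\alpha(3\zeta/(2\ln\zeta))^\alpha$ as $\zeta\to\infty$ (Theorems 1 and 2). This improves on (1) by a factor of order $\ln^\alpha\zeta$. Randomization can save at most a further factor $(3/2)^\alpha+o(1)$.

2) For $P(s)=2^s-1$ and any $\zeta>1$, every causal policy has infinite ratio, so (1) fails for this power function. The bandwidth factor needed for a finite ratio is exactly $\zeta/(1+\ln\zeta)$. This factor suffices for every convex power function (Theorem 3).

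3) For $P(s)=s^\alpha$ and $\zeta$ large in terms of $\alpha$, sources with individual thresholds that share a link can be served with ratio $(C\alpha\zeta/\ln\zeta)^\alpha$. Here $C$ is an absolute constant, and packets may be interleaved. With at least $\zeta$ sources, the factor $\alpha$ in the base is necessary (Theorem 4).

## II. System Model

We use the model of [1, Section VIII]. An input $\sigma$ consists of a horizon $T$, an initial AoI $\Delta(0)\in[0,D)$, and finitely many packets. Packet $i$ is generated at time $t_i\ge0$ and has size $w_i\in[w,W]$, where $W=\zeta w$. Among simultaneous packets only a smallest one matters, so we take the generation times to be distinct.

The node sends one packet at a time, at a speed $s(t)\ge0$ of its choice. An interrupted packet is discarded. The energy of a policy $\pi$ is $E_\pi(\sigma)=\int_0^TP(s(t))\,dt$, where $P$ is convex and strictly increasing, with $P(0)=0$.

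Let $\mu(t)$ be the largest generation time of a packet delivered by time $t$, with $\mu(t)=-\Delta(0)$ before the first delivery. Packet $i$ is *fresh* at time $t$ if $\mu(t)<t_i\le t$. The *deadline* is $d(t)=\mu(t)+D$, and the *slack* is $\ell(t)=d(t)-t$. The peak AoI constraint $t-\mu(t)<D$ reads
$$\ell(t)>0\qquad\forall t\in[0,T]. \tag{2}$$
A delivery exactly at the deadline is therefore on time. We consider only inputs for which (2) can be satisfied.

A *causal* policy knows $T,\Delta(0),D,w,W$ and $P$, and learns each packet and its size at generation. It must satisfy (2) on every input. Let $E^\star(\sigma)$ be the infimum of the energy over feasible offline schedules. The *competitive ratio* $\mathrm{CR}_\pi$ is the least $\rho$ such that $E_\pi(\sigma)\le\rho E^\star(\sigma)$ for all $\sigma$. A randomized policy must satisfy (2) almost surely and is charged its expected energy, with the input fixed in advance.

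**Remark 1.** When $P(s)=s^\alpha$, we rescale so that $D=w=1$, and write $\phi(\tau)=\tau^{1-\alpha}$. Sending $y$ bits at constant speed in time $\tau$ then costs $y^\alpha\phi(\tau)$. Asymptotic notation in the theorems and proofs refers to $\zeta\to\infty$, with constants depending only on $\alpha$.

### A. Deadlines and Witnesses

Constraint (2) holds if and only if, for every $d\in[d(0),T]$, some packet generated in $(d-D,d)$ is delivered by time $d$. In each upper bound proof, we fix an arbitrary feasible offline schedule $\pi^\star$.

**Definition 1.** For each $d\in[d(0),T]$, fix a packet $q$ generated in $(d-D,d)$ that $\pi^\star$ delivers by time $d$. We call $q$ the *witness* of $d$.

Let $E_q$ be the energy that $\pi^\star$ spends on $q$. Then $\sum_qE_q\le E_{\pi^\star}$. By Jensen's inequality, the witness of $d$ satisfies
$$E_q\ge(d-t_q)\,P\!\left(\frac{w_q}{d-t_q}\right). \tag{3}$$

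## III. Limitations of Causal Policies

**Theorem 1.** Let $P(s)=s^\alpha$ with $\alpha>1$. Every deterministic causal policy $\pi$ satisfies
$$\mathrm{CR}_\pi\ge\left(1-O\!\left(\frac1{\ln\zeta}\right)\right)K_\alpha\left(\frac{3\zeta}{2\ln\zeta}\right)^\alpha.$$
Every randomized causal policy satisfies the same bound with $3/2$ replaced by $1$.

*Proof Sketch:* A small packet may arrive at any moment. This limits the energy that a competitive policy can have spent, and hence the number of bits it can send each time the slack shrinks by a factor $e$. We then offer two large packets. The first comes early but barely extends the deadline, and the second comes late. The policy must either rush the second packet or send both, and balancing these options gives the factor $3/2$. The full proof is in Appendix A. ∎

## IV. A Ramp Policy $\pi^r$

In Sections IV–VI, $P(s)=s^\alpha$ and $D=w=1$. Define $\Gamma,h,\beta,\gamma$ and $R$ by
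$$\Gamma=\frac{\zeta}{\ln^2\zeta},\qquad e^{3(\alpha-1)h}=\frac{\Gamma^\alpha}{\ln\zeta},\qquad \beta=\frac{\zeta}{2h},\qquad\gamma=\frac\Gamma\beta,\qquad R=\frac{\beta^\alpha}{\alpha-1}. \tag{4}$$
We take $\zeta$ large enough that $h>0$ and $1<\Gamma<\zeta$. Since $3(\alpha-1)h=\alpha\ln\zeta-(2\alpha+1)\ln\ln\zeta$, we have
$$\gamma=O\!\left(\frac1{\ln\zeta}\right),\qquad R=\left(1+O\!\left(\frac{\ln\ln\zeta}{\ln\zeta}\right)\right)K_\alpha\left(\frac{3\zeta}{2\ln\zeta}\right)^\alpha. \tag{5}$$
A packet is *light* if its size is at most $\Gamma$, and *heavy* otherwise.

> **Algorithm 1: Ramp policy $\pi^r$.**
>
> A *round* begins as soon as no round is running, $d(t)\le T$ and $\ell(t)\le1/4$. It ends at the first delivery that advances the deadline by at least $1/4$, or beyond $T$. The node idles between rounds.
>
> During a round, the packet in service is sent at speed $\beta/\ell(t)$. It is chosen as follows, with deliveries processed before simultaneous arrivals.
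>
> (a) If a fresh light packet exists and no light packet is in service, start the latest fresh light packet, interrupting any heavy packet.
>
> (b) Otherwise, if nothing is in service, start the latest fresh packet, if there is one.
>
> (c) A newly generated heavy packet interrupts a heavy packet if and only if $\ell(t)\ge e^{-h}/4$.

Light packets are never interrupted. The speed rule has two immediate consequences. First, while the node is busy and the deadline is fixed,
$$\text{sending }y\text{ bits multiplies the slack by }e^{-y/\beta}. \tag{6}$$
This factor is at least $e^{-2h}$ for any packet, and at least $e^{-\gamma}$ for a light packet. Second, the energy spent in an interval $[t,t']$ with fixed deadline $d$ is at most
$$R\,\big(\phi(d-t')-\phi(d-t)\big). \tag{7}$$

To see the purpose of rule (c), measure time by $\ln(1/\ell)$ and ignore constants. A heavy packet needs at most $2h$ units of service. By (4), its offline cost pays for a ramp lasting $3h$ units after its generation, so it can afford to wait $h$ units. Rule (c) makes it wait only when the older packet in service is already that close to completion.

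The main result of this section is the following.

**Theorem 2.** For $P(s)=s^\alpha$ with $\alpha>1$, the policy $\pi^r$ is feasible, and
$$\mathrm{CR}_{\pi^r}\le\left(1+O\!\left(\frac{\ln\ln\zeta}{\ln\zeta}\right)\right)K_\alpha\left(\frac{3\zeta}{2\ln\zeta}\right)^\alpha.$$

**Corollary 1.** For $P(s)=s^\alpha$ with fixed $\alpha>1$, the optimal deterministic ratio is asymptotic to $K_\alpha(3\zeta/(2\ln\zeta))^\alpha$ as $\zeta\to\infty$. For $\alpha=2$, this is $9\zeta^2/(16\ln^2\zeta)$.

The proof of Theorem 2 rests on two structural properties, which we establish next.

## V. Properties of the Ramp Policy $\pi^r$

Deliveries divide each round into *stages*, during which the deadline is constant. The witness of a stage is the witness of its deadline. For a round that begins at time $u$, a packet is *old* if it was generated by time $u$, and *new* otherwise.

**Proposition 1.** The policy $\pi^r$ is feasible. A round that begins at time $u$ has the following properties.

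1. If an old light packet is fresh at $u$, then the first stage sends one light packet, starting at $u$. No old light packet is fresh after the first stage.
2. Delivering a new packet ends the round, and the round has at most three stages.
3. The next round, if any, begins no earlier than the deadline of the last stage of this round.
4. Either $\ell(u)=1/4$, or $u=0$ and the round has one stage.

*Proof:* For each deadline $d\le T$, some packet is generated in $(d-1,d)$. There are finitely many packets, so only finitely many bits are sent before the next delivery. By (6), that delivery occurs before $d$. This proves feasibility.

Property 1 follows from rule (a). An old heavy packet can be started only by rule (b), so it is the latest old packet, and no old packet is fresh after its delivery. Hence at most two old packets are delivered in the round. If the round continues after such a delivery, the deadline has advanced by less than $1/4$. The deadline is therefore at most $u+3/4$ just before the first delivery of a new packet. That delivery moves it beyond $u+1$, which proves Property 2.

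Let $d$ be the deadline of the last stage. If another round follows, the next deadline is some $d'\ge d+1/4$. That round begins at $d'-1/4\ge d$, with slack $1/4$. This proves Property 3, and shows that $\ell(u)<1/4$ is possible only for $u=0$. In that case any delivery moves the deadline to at least $1$ and ends the round. ∎

**Lemma 1.** If a stage has deadline $d$ and witness $q$, and ends at time $f$, then
$$d-f\ge\tfrac14e^{-3h-2\gamma}(d-t_q).$$

*Proof:* Let $x=d-t_q\in(0,1)$, and let the stage begin at time $a$. We first show that
$$d-a\ge\tfrac14e^{-h-\gamma}x. \tag{8}$$
For the first stage of a round, either $d-a=1/4$ or $a=0\le t_q$, so (8) holds. For a later stage, the round began with slack $1/4$, and the preceding stage delivered an old packet $p$. Let $d'<d$ be the deadline of that stage.

If $p$ is light, then Property 1 and (6) give $d'-a\ge e^{-\gamma}/4$, which implies (8).

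If $p$ is heavy, the node has been busy since the round began and has sent at most $\Gamma+\zeta$ bits. Deliveries only increase the slack, so (6) gives
$$d'-a\ge\tfrac14e^{-2h-\gamma}.$$
If $t_q\ge a$, then (8) is immediate, so suppose $t_q<a$. We have $t_q>d-1=t_p$, and $p$ was the latest packet when it was started. Thus $q$ arrived during the service of $p$ and did not interrupt it. By rules (a) and (c), $d'-t_q<e^{-h}/4$. Hence $d'-a\ge e^{-h-\gamma}(d'-t_q)$. Adding the inequality $d-d'\ge e^{-h-\gamma}(d-d')$ proves (8).

The first transmission of the stage starts by time $\max\{a,t_q\}$. Any later start of a heavy packet in the stage occurs at slack at least $e^{-h}/4$. So all these starts occur at slack at least $\frac14e^{-h-\gamma}x$. After the last of them, the node stays busy until $f$ and sends at most $\zeta+\Gamma$ bits. The lemma follows from (6). ∎

## VI. Proof of Theorem 2

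We charge the energy of $\pi^r$ to witnesses. Only new light witnesses receive a charge of order $R$, and each receives it at most once.

### Step 1: Heavy Witnesses and Old Light Witnesses

Consider a stage with deadline $d$ and witness $q$, and put $x=d-t_q$. If $q$ is heavy, then (3) gives $E_q\ge\Gamma^\alpha\phi(x)$. By (7), Lemma 1 and (4), the energy of the stage is at most
$$R\,(4e^{3h+2\gamma})^{\alpha-1}\phi(x)\le R\,\frac{(4e^{2\gamma})^{\alpha-1}}{\ln\zeta}\,E_q.$$

If $q$ is old and light, it is fresh when the stage begins. By Property 1, this is the first stage of its round, and it sends one light packet from time $u$. Property 4 gives $d-u\ge x/4$, and (3) gives $E_q\ge\phi(x)$. The energy of the stage is therefore at most
$$R\,(e^{(\alpha-1)\gamma}-1)\,\phi(d-u)\le R\,4^{\alpha-1}(e^{(\alpha-1)\gamma}-1)\,E_q.$$

In both cases the stage costs at most $\varepsilon RE_q$, where $\varepsilon=O(1/\ln\zeta)$.

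### Step 2: New Light Witnesses

Suppose that some stage of a round has a new light witness. Take the first such stage, with starting time $a$, deadline $d$ and witness $q$, and put $x=d-t_q$. We claim that the energy spent from $a$ to the end of the *round* is at most
$$Re^{2(\alpha-1)\gamma}E_q. \tag{9}$$

On the part of this interval before $t_q$, the speed is at most $\beta/(d-t)$. That part costs at most $R\phi(x)$.

Suppose the round continues after $t_q$. By Property 2, $q$ stays fresh until the round ends. So from $t_q$ on, the node continuously sends light packets, at most one old and one new. These have at most $2\Gamma$ bits in total.

Let $\tilde\ell(t)=\max\{d(t),d\}-t$. Then $\tilde\ell(t_q)\ge x$, the jumps of $\tilde\ell$ are upward, and the speed is at least $\beta/\tilde\ell(t)$. Hence $\tilde\ell\ge xe^{-y/\beta}$ after $y$ of these bits. From time $a$ on, $\tilde\ell=\ell$ and the energy per bit is $(\beta/\ell)^{\alpha-1}$. The bits sent after $\max\{a,t_q\}$ therefore cost at most
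$$\int_0^{2\Gamma}\beta^{\alpha-1}\phi(x)e^{(\alpha-1)y/\beta}\,dy=R\,(e^{2(\alpha-1)\gamma}-1)\,\phi(x).$$
Adding the two parts and using $E_q\ge\phi(x)$ proves (9).

### Step 3: Summing the Charges

Every stage is covered by Step 1 or Step 2. The packet charged in Step 2 is generated in $(u,d)$. By Property 3, these intervals are disjoint for different rounds, so each packet is charged at most once in Step 2.

Let $d_1<d_2<\cdots$ be the deadlines of all stages. Among any three consecutive stages one ends a round, so $d_{k+3}\ge d_k+1/4$. A packet $q$ can witness only deadlines in $(t_q,t_q+1)$, and hence at most 12 stages. Therefore
$$E_{\pi^r}\le R\,\big(e^{2(\alpha-1)\gamma}+12\varepsilon\big)\,E_{\pi^\star}.$$
Since $\pi^\star$ was arbitrary, the theorem follows from (5). ∎

## VII. Exponential Power and Extra Bandwidth

We now return to general $P$, $D$ and $w$. For $B\ge1$, let $P_B(s)=BP(s/B)$. When $P(s)=2^s-1$, this is the power function of a Gaussian channel with $B$ times the bandwidth. Let $\mathrm{CR}^B_\pi$ be the competitive ratio when $\pi$ pays according to $P_B$ and the offline schedule pays according to $P$. Define
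$$B^\star=\frac{\zeta}{1+\ln\zeta}.$$
The following policy does not depend on $P$ or $B$. It modifies the greedy policy of [1] only when the slack is small.

> **Algorithm 2: Policy $\pi^b$.**
>
> Whenever the node is idle, a fresh packet exists and $d=d(t)\le T$, start the latest packet. This begins an *episode*, which ends at the next delivery.
>
> If the episode begins with slack at least $D/3$, it is *ordinary*. Send the packet at speed $3W/D$, without interruption.
>
> Otherwise it is *urgent*. Switch to a newly generated packet whenever its size is smaller than the number of bits remaining. Use speed $B^\star v(t)$, where
> $$v(t)=\min\left\{\frac{w}{d-t},\ \min_{j\text{ fresh at }t}\frac{w_j}{d-t_j}\right\}.$$

**Theorem 3.** Let $\zeta\ge1$ and $B\ge1$.

1. If $B\ge B^\star$, then $\pi^b$ is feasible, and for every power function $P$,
$$\mathrm{CR}^B_{\pi^b}\le\frac{2P_B(3W/D)}{P(w/D)}+\zeta.$$
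2. Suppose that $P(\lambda s)/P(s)\to\infty$ as $s\to\infty$, for every $\lambda>1$. If $B<B^\star$, then $\mathrm{CR}^B_\pi=\infty$ for every causal policy $\pi$, even a randomized one.

*Proof:* See Appendix B. ∎

**Corollary 2.** For $P(s)=2^s-1$, a finite ratio is achievable if and only if $B\ge\zeta/(1+\ln\zeta)$. Without extra bandwidth, it is achievable if and only if $\zeta=1$.

For example, if sizes vary by a factor of two, about 18% extra bandwidth is needed.

**Remark 2.** Corollary 2 shows that (1) is false for $P(s)=2^s-1$ and $\zeta>1$. In [1], $w$ and $W$ are the extreme sizes actually present. Our inputs meet this convention after adding a packet of size $w$ at time $0$, which is never fresh.

The argument in [1] matches each fast transmission of the greedy policy, of duration $\tau$, with an offline transmission in the same interval. With unequal sizes, their energies can differ by the factor $P(W/\tau)/P(w/\tau)$, which is unbounded as $\tau\to0$. For $P(s)=s^\alpha$ this factor equals $\zeta^\alpha$, so the order of (1) is unaffected in that case.

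## VIII. Multiple Sources

Now let $N$ sources share the link over a common horizon. Source $i$ has its own threshold $D_i$, initial AoI and packets, with sizes in a known range $[\omega_i,\zeta\omega_i]$. Constraint (2) must hold for every source. In this section, both causal and offline schedules may divide the speed among several packets and resume paused packets. The power is $s^\alpha$, where $s$ is the total speed.

**Theorem 4.** Fix $\alpha>1$.

1. For all $\zeta\ge\zeta_0(\alpha)$, there is a deterministic causal policy with competitive ratio at most $(C\alpha\zeta/\ln\zeta)^\alpha$, for all $N$, $D_i$ and $\omega_i$. Here $C$ is an absolute constant.
2. For $N\ge\zeta$ sources with equal thresholds and equal size ranges, every randomized causal policy has competitive ratio at least
$$\left(1-O\!\left(\frac1{\ln\zeta}\right)\right)(\alpha-1)^{\alpha-1}\left(\frac{\zeta}{\ln\zeta}\right)^\alpha.$$

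*Proof:* See Appendices C and D. ∎

**Remark 3.** Since $(\alpha-1)^{\alpha-1}\ge(\alpha/2)^\alpha$, the two bounds agree up to the constant in the base. The lower bound asymptotically equals $(2\alpha/3)^\alpha$ times the single-source ratio of Corollary 1. Thus the logarithmic saving survives any number of sources, but sharing the link makes the problem strictly harder when $\alpha>3/2$.

## IX. Conclusion

We studied the cost of unequal packet sizes under a peak AoI constraint. For one source and polynomial power, we found the optimal deterministic competitive ratio as $\zeta\to\infty$, including its leading constant. For exponential power, we found the exact bandwidth needed for a finite ratio at every $\zeta$. The leading constants for randomized policies and for many sources remain open.

## Appendix A: Proof of Theorem 1

We first convert a bound on cumulative energy into a bound on bits.

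**Lemma 2.** Let $0<b<a$, $\Lambda=\ln(a/b)$ and $\rho,k>0$. For a possibly random speed $s$, let $F(\tau)=\mathbb E\int_{d-a}^{d-\tau}s(t)^\alpha dt$. Suppose that
$$F(0)\le\rho k\phi(b),\qquad F(\tau)\le\rho\big(\phi(\tau)+k\phi(a)\big)\quad\forall\tau\in(b,a).$$
Then
$$\mathbb E\int_{d-a}^ds(t)\,dt\le((\alpha-1)\rho)^{1/\alpha}\left(\Lambda+1+\frac{2k}{\alpha-1}\right).$$

*Proof:* Let $m(\tau)=\max\{\tau,b\}$. By Fubini's theorem,
$$\mathbb E\int_0^as(d-\tau)^\alpha m(\tau)^{\alpha-1}d\tau=b^{\alpha-1}F(0)+(\alpha-1)\int_b^ay^{\alpha-2}F(y)\,dy\le\rho\big((\alpha-1)\Lambda+2k\big).$$
Also, $\int_0^ad\tau/m(\tau)=\Lambda+1$. By Hölder's inequality, the expected number of bits is at most
$$\big(\rho((\alpha-1)\Lambda+2k)\big)^{1/\alpha}(\Lambda+1)^{1-1/\alpha},$$
which implies the claim. ∎

Let $\delta=\zeta^{-\alpha/(\alpha-1)}$, so that $\phi(\delta)=\zeta^\alpha$. Assume $\delta\le1/8$, and put $\theta=\delta^{1/3}$ and $L=\ln(1/\delta)$. Let $\Delta(0)=0$ and $T=1+\delta$.

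The input $\sigma_0$ has two packets of size $\zeta$: packet 1 at time $\delta$, and packet 2 at time $1-\theta$. For $c\in(\delta,T)$, the input $\sigma_c$ also has a packet of size $1$ at time $c$. We have
$$\begin{aligned}
E^\star(\sigma_0)&\le\zeta^\alpha\phi(\theta)=\phi(\delta\theta),\\
E^\star(\sigma_c)&\le\phi(1-c)&&\text{for }c<1,\\
E^\star(\sigma_c)&\le2^{\alpha-1}\phi(\delta)+\phi(T-c)&&\text{for }c\ge1.
\end{aligned}$$
For the first bound, send packet 2 over $[1-\theta,1]$. For the second, send the small packet over $[c,1]$. For the third, send packet 1 over $[\delta,1]$ and the small packet over $[c,T]$.

Let $\pi$ have finite ratio $\rho$, and run it on $\sigma_0$. It cannot distinguish $\sigma_0$ from $\sigma_c$ before time $c$, so its expected energy in $[0,c]$ is at most $\rho E^\star(\sigma_c)$. Taking $c=1$ bounds its energy in $[0,1]$ by $\rho2^\alpha\phi(\delta)$. It spends nothing before time $\delta$, and at most $\rho\phi(\delta\theta)$ in total.

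Hence Lemma 2 applies with $k=2^\alpha$ to each of the triples $(d,a,b)=(1,1,\delta)$, $(1,\theta,\delta)$ and $(T,\delta,\delta\theta)$. Put $\kappa=((\alpha-1)\rho)^{1/\alpha}$ and $C_0=1+2^{\alpha+1}/(\alpha-1)$. We obtain the following bounds.

| Interval | Expected bits sent, at most |
|---|---|
| $[0,1]$ | $\kappa(L+C_0)$ |
| $[1-\theta,1]$ | $\kappa(2L/3+C_0)$ |
| $[1,T]$ | $\kappa(L/3+C_0)$ |

Let $\pi$ be deterministic. If it delivers packet 2 by time $1$, then $\zeta\le\kappa(2L/3+C_0)$. Otherwise it delivers packet 1 by time $1$. The deadline then becomes $T$, so it must also deliver packet 2. This gives $2\zeta\le\kappa(4L/3+2C_0)$, which is the same inequality. Thus
$$\rho\ge\frac1{\alpha-1}\left(\frac{\zeta}{2L/3+C_0}\right)^\alpha.$$

A randomized policy sends at least $\zeta$ bits in $[0,1]$ almost surely, so $\zeta\le\kappa(L+C_0)$. Substituting $L=\frac{\alpha}{\alpha-1}\ln\zeta$ proves both claims. ∎

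## Appendix B: Proof of Theorem 3

### A. Sufficiency of $B^\star$

*a) Feasibility:* We show by induction that every episode ends by its deadline and lasts at most $D/3$. This is clear for ordinary episodes. Assume that it holds for all episodes before a given urgent one.

An episode delivers a packet at least as recent as every packet generated by its start. So if an episode begins at the instant another ends, its first packet was generated after the earlier episode began. Any other episode begins at the generation time of the only fresh packet. In either case, each earlier episode delivered a packet of age at most $2D/3$, leaving slack at least $D/3$.

The urgent episode therefore does not begin at the end of another episode. Let it begin at time $r$ with deadline $d$, and let $J$ be the set of packets generated in $(d-D,d)$. Then all packets of $J$ are generated in $[r,d)$.

Let $j\in J$ attain $v^\star=\min_{i\in J}w_i/(d-t_i)$. Any $i\in J$ generated after time $t$ satisfies $w_i/(d-t_i)\ge w/(d-t)$. Hence, throughout the episode,
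$$v(t)=\min\{w/(d-t),\,v^\star\}.$$
If the episode is still running at $t_j$, at most $w_j$ bits remain then, and later switches only reduce this number. Moreover,
$$B^\star\int_{t_j}^d\min\left\{\frac w{d-t},v^\star\right\}dt=B^\star w\left(1+\ln\frac{w_j}{w}\right)\ge w_j,$$
because $z/(1+\ln z)$ is increasing for $z\ge1$. So the episode ends by time $d<r+D/3$, which completes the induction.

*b) Energy of urgent episodes:* Let $g(s)=P(s)/s$, which is non-decreasing. Under $P_B$, a bit sent at speed $s$ costs $g(s/B)$. An urgent episode sends at most $W$ bits, since switches reduce the remaining work. Its speed is at most $Bv^\star$, so it costs at most $Wg(v^\star)$.

Its witness $q$ lies in $J$, and (3) gives $E_q\ge wg(v^\star)$. The delivered packet was generated at or after $r$, so the next urgent episode begins after $r+2D/3>d$. The witnesses of urgent episodes are therefore distinct, and these episodes cost at most $\zeta E_{\pi^\star}$ in total.

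*c) Energy of ordinary episodes:* An ordinary episode with deadline $d$ and witness $q$ lies within $[d-D,d]\subseteq[t_q-D,t_q+D]$. So all ordinary episodes with witness $q$ cost at most $2DP_B(3W/D)$ together. By (3), $E_q\ge wg(w/D)=DP(w/D)$. Summing over witnesses and adding the urgent episodes proves Part 1.

### B. Necessity of $B^\star$

Suppose that $\mathrm{CR}^B_\pi=\rho<\infty$. Let $\Delta(0)=0$ and $T=D$. For small $a>0$, generate one packet of size $W$ at time $D-a$, and put $v=W/a$.

Let $m(y)=\min\{1,1/(\zeta y)\}$, with $m(0)=1$. If a packet of size $w$ is added at time $D-ay$, where $0<y<1$, the offline energy is at most
$$\min\big\{aP(v),\ ayP(v/(\zeta y))\big\}\le aP(v\,m(y)).$$
By causality, on the one-packet input, $\pi$ spends expected energy at most $\rho aP(v\,m(y))$ by time $D-ay$. This also holds for $y=0$, by competitiveness on the one-packet input itself.

Fix an integer $n\ge1$ and a number $\lambda>1$. For $0\le k<n$, let $b_k$ be the expected number of bits sent in $[D-a(k+1)/n,\ D-ak/n]$. Jensen's inequality gives
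$$\frac{aB}{n}\,P\!\left(\frac{nb_k}{aB}\right)\le\rho aP(v\,m(k/n)).$$
As $a\to0$, we have $v\,m(k/n)\ge v/\zeta\to\infty$. By the growth assumption, for small enough $a$ we get $nb_k/(aB)\le\lambda v\,m(k/n)$ for all $k$. Therefore
$$W\le\sum_{k=0}^{n-1}b_k\le\lambda BW\cdot\frac1n\sum_{k=0}^{n-1}m(k/n).$$
The outer terms do not depend on $a$. Letting $\lambda\to1$ and $n\to\infty$ yields
$$1\le B\int_0^1m(y)\,dy=\frac{B(1+\ln\zeta)}{\zeta}.$$
Hence $B\ge B^\star$. ∎

## Appendix C: Proof of Theorem 4, Part 1

Write $\alpha'=\alpha/(\alpha-1)$. We use two classical facts.

- **Earliest deadline first** [10]. Suppose that, for every interval $I$, the jobs whose windows lie in $I$ have total size at most $v|I|$. Then preemptive earliest-deadline-first service at speed $v$ meets all deadlines.
- **The maximal inequality** [11]. For $f\ge0$, let $Mf(t)$ be the supremum of the averages of $f$ over intervals containing $t$. Then $\|Mf\|_\alpha\le2\alpha'\|f\|_\alpha$. Indeed, $Mf$ is at most the larger of the two one-sided maximal functions, each of which has norm at most $\alpha'\|f\|_\alpha$.

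A packet of source $i$ is *light* if its size is at most $\Gamma\omega_i$, where $\Gamma=\zeta/\ln^2\zeta$, and *heavy* otherwise. Let $n=\lfloor\log_2\zeta/(2(\alpha-1))\rfloor$, so that $2^{n(\alpha-1)}\le\sqrt\zeta$. Choose $\zeta_0(\alpha)$ so that, for $\zeta\ge\zeta_0(\alpha)$,
$$n\ge\frac{\ln\zeta}{2(\alpha-1)},\qquad n\sqrt\zeta\le\Gamma\le\frac\zeta n. \tag{10}$$

### Step 1: Reduction to Requests

Fix a source, with threshold $D$ and minimum size $\omega$. For each $a\in\{-\Delta(0)+mD/2:m=0,1,\dots\}$, put $u=a+D/2$ and $x_0=a$. Let $x_1$ be the last generation time of a light packet in $(a,u]$, and let $x_2$ be the last generation time of any packet in $(a,u]$. Each equals $a$ if there is no such packet, so $x_0\le x_1\le x_2$.

For each distinct $x\in\{x_0,x_1,x_2\}$ with $x+D\le T$, create a *request* $j$ as follows.

- Its deadline is $d_j=x+D$, and its weight is $\omega_j=\omega$.
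- If $x<x_2$, its *primary packet* is the one generated at the next larger value among $x_1,x_2$. If $x=x_2$, it is the first packet generated after $u$.
- Its release time $r_j$ is the later of $u$ and the generation time of the primary packet. Write $I_j=[r_j,d_j]$.
- Its *cancellation time* $c_j\in[r_j,\infty]$ is the first time from $r_j$ on at which a light packet at least as recent as the primary packet has been generated.

A request is known at its release time. It is *served* if its primary packet, or a more recent packet of the same source, is delivered by $d_j$.

Serving all requests ensures (2). Indeed, given $d\in[d(0),T]$, choose $a$ with $d-D\in[a,u)$, and take the largest $x\in\{x_0,x_1,x_2\}$ with $x\le d-D$. Its request delivers a packet generated after $d-D$ by time $x+D\le d$.

Let $o$ be the total speed of $\pi^\star$, extended by zero outside $[0,T]$. Let $o_j$ be the speed that $\pi^\star$ gives to the witness of $d_j$ for the source of $j$. A packet can witness requests for at most three values of $a$, so
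$$\sum_jo_j\le9o. \tag{11}$$

For $I=[t,t']$, let $\hat I=[2t-t',t']$. Witnesses have two properties.

**(W1)** The witness of $j$ is sent within $\hat I_j$. If $x<x_2$, this holds because $r_j=u$ and $|I_j|\ge D/2$. If $x=x_2$, the witness is generated after $u$, and hence no earlier than the primary packet. In particular, the primary packet exists and $r_j<d_j$.

**(W2)** If the witness of $j$ is light and $c_j>r_j$, then it is sent within $[c_j,d_j]$. In this case the primary packet is heavy, so $x\ge x_1$. The witness is then generated after $u$ and is at least as recent as the primary packet. Hence it is generated no earlier than $c_j$.

### Step 2: The Policy

When request $j$ is released, compute the least integer $k_j$ with the following property: for every interval $I\supseteq I_j$, the requests $j'$ with $r_{j'}\le r_j$ and $I_{j'}\subseteq I$ have total weight at most $2^{k_j}|I|$. For every $I$ and $k$,
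$$\sum_{j:\ I_j\subseteq I,\ k_j\le k}\omega_j\le2^k|I|, \tag{12}$$
as we see by applying the definition to a last released request in the sum.

Request $j$ receives $n$ *installments* of $\zeta\omega_j/n$ bits each, with *levels* $k_j,\dots,k_j+n-1$. Initially they are all *waiting*. At each time $t$, after adding newly released requests, the policy applies two rules in order.

1. If $t=c_j$ and $j$ has waiting installments, issue the one of lowest level and drop the others. Use the issued installment for the light packet that defines $c_j$. It is large enough by (10).
2. For each level $k$, check whether some $b>t$ has the following property: the requests with $d_j\le b$ and a waiting level-$k$ installment have total weight at least $2^k(b-t)$. If so, take the largest such $b$ and issue these installments as a *batch*. Use them for the primary packets.

Issued installments of level $k$ go to a virtual server of speed $(\zeta/n)2^{k+1}$, which serves them earliest deadline first. The link runs all virtual servers simultaneously. Bits that are no longer needed are not sent.

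By Rule 2, every installment stops waiting before its deadline. Also, after the rules are applied at time $t$, the waiting level-$k$ weight with deadline at most $b$ is less than $2^k(b-t)$, for every $b>t$.

Now consider the level-$k$ installments issued in $I=[t,b]$ with deadline at most $b$. Those of requests released before $t$ were waiting just before $t$, so their weight is at most $2^k|I|$. By (12), the others also have weight at most $2^k|I|$. Hence every virtual server meets all its deadlines.

Each request either gets all $n$ installments for its primary packet, or gets one for a suitable light packet. So every request is served.

### Step 3: Energy

If $k$ is the highest busy level, the total speed is at most $(\zeta/n)2^{k+2}$. A level-$k$ installment of request $j$ occupies its server for time $\omega_j2^{-k-1}$. Therefore
$$E_\pi\le(4\zeta/n)^\alpha S,\qquad S=\sum_{\text{issued }(j,k)}\omega_j2^{k(\alpha-1)}. \tag{13}$$

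Let $S_1$ be the part of $S$ that comes from batches, and let $S_0=\sum_j\omega_j2^{k_j(\alpha-1)}$. An installment issued by Rule 1 either has level $k_j$, or lies one level above an installment of $j$ issued in a batch. Hence
$$S\le S_0+(1+2^{\alpha-1})S_1\le S_0+2^\alpha S_1. \tag{14}$$

Put $\Phi=36\,Mo$ and $Q=9\int o\,\Phi^{\alpha-1}$. Hölder's inequality and the maximal inequality give
$$Q\le9(72\alpha')^{\alpha-1}E_{\pi^\star}. \tag{15}$$
From (11), $\int o_j\ge\omega_j$ and $|\hat I|=2|I|$, we obtain the following fact.

**(W3)** If requests of total weight at least $2^{k-1}|I|$ have their witnesses sent within $\hat I$, then $\Phi\ge2^k$ on $\hat I$.

By the minimality of $k_j$, (W1) and (W3), we have $\Phi\ge2^{k_j}$ on $\hat I_j$. Thus
$$\omega_j2^{k_j(\alpha-1)}\le\int o_j\Phi^{\alpha-1},$$
and $S_0\le Q$ by (11). If the witness of $j$ is heavy, then $\int o_j\ge\Gamma\omega_j$, and the right side may be divided by $\Gamma$. By (10), all installments of requests with heavy witnesses therefore contribute at most $n2^{n(\alpha-1)}Q/\Gamma\le Q$ to $S_1$.

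It remains to count requests with light witnesses. In batches where they carry less than half the weight, they contribute no more than the requests with heavy witnesses. This is at most $Q$ in total.

Consider any other batch, of level $k$, issued at time $t$ with endpoint $b$. Its requests have $c_j>t\ge r_j$. By (W2), their light witnesses are sent within $[t,b]$, and by (W3), $\Phi\ge2^k$ there. So each request in the batch with a light witness satisfies
$$\omega_j2^{k(\alpha-1)}\le\int o_j\,2^{k(\alpha-1)}\,\mathbf 1\{2^k\le\Phi\}.$$
Summing over $k$ and $j$ bounds these contributions by $Q/(1-2^{1-\alpha})\le2\alpha'Q$.

Hence $S_1\le(2+2\alpha')Q\le4\alpha'Q$, and (14) gives $S\le5\alpha'2^\alpha Q$. Combining this with (13), (15) and (10),
$$E_\pi\le\left(\frac{576\,\alpha'\zeta}{n}\right)^\alpha E_{\pi^\star}\le\left(\frac{1152\,\alpha\zeta}{\ln\zeta}\right)^\alpha E_{\pi^\star}.\qquad∎$$

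## Appendix D: Proof of Theorem 4, Part 2

As in Yao's principle [12], we use a random input. By rescaling, take $\omega_i=1$ and $D_i=3N$. Let $T=2N$, and choose the initial AoIs so that source $i\in\{1,\dots,N\}$ has initial deadline $d_i=N+i$. A schedule is then feasible exactly when it delivers a packet of each source $i$ by time $d_i$.

Every source generates a packet of size $\zeta$ at time $0$. Let $\delta=\zeta^{-1/(\alpha-1)}$, and draw independent $\tau_i\in(0,1)$ with $\Pr(\tau_i\le\tau)=\tau^{\alpha-1}$. If $\tau_i>\delta$, source $i$ also generates a packet of size $1$ at time $d_i-\tau_i$.

*a) Offline energy:* Send each small packet over $[d_i-\tau_i,d_i]$. These intervals are disjoint and lie in $[N,2N]$. The expected cost per source is
$$\int_\delta^1\phi(\tau)(\alpha-1)\tau^{\alpha-2}\,d\tau=\ln\zeta.$$
The number $X$ of sources without a small packet is binomial, with mean $N/\zeta\ge1$. Send their large packets at constant speed over $[0,N]$. The expected cost is $N\,\mathbb E[(X/\mathbb EX)^\alpha]$. This is $O(N)$, since the $k$-th factorial moment of $X$ is at most $(\mathbb EX)^k$. Hence
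$$\mathbb E[E^\star]\le N(\ln\zeta+O(1)). \tag{16}$$

*b) Causal energy:* For $t<d_i$, let $A_i(t)$ be the event that source $i$ has generated no small packet by time $t$. Define
$$V_i(t)=\mathbf 1_{A_i(t)}/\Pr(A_i(t)),$$
with $V_i(t)=0$ for $t\ge d_i$. Let $s_i(t)$ be the speed that the policy gives to source $i$.

The observations up to time $t$ have the same law given $A_i(t)$ as given $\tau_i\le\delta$. In the latter case the large packet must be sent. Therefore
$$\mathbb E\int_0^Ts_iV_i\,dt=\mathbb E\left[\int_0^{d_i}s_i\,dt\ \middle|\ \tau_i\le\delta\right]\ge\zeta.$$
With $V=\max_iV_i$, summing over sources gives $\mathbb E\int_0^TsV\,dt\ge N\zeta$.

On $[0,N]$, we have $V=1$. At time $t=d_i-\tau$ with $\tau\in(0,1)$, we have $V\le\max\{1,V_i\}$ and $\Pr(A_i(t))=\max\{\tau,\delta\}^{\alpha-1}$. So, with $\alpha'=\alpha/(\alpha-1)$,
$$\mathbb E[V(t)^{\alpha'}]\le1+\frac1{\max\{\tau,\delta\}},\qquad\mathbb E\int_0^TV^{\alpha'}dt\le N\left(3+\frac{\ln\zeta}{\alpha-1}\right).$$
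Hölder's inequality now gives
$$\mathbb E[E_\pi]\ge N\zeta^\alpha\left(3+\frac{\ln\zeta}{\alpha-1}\right)^{1-\alpha}.$$
Since $\mathbb E[E_\pi]\le\mathrm{CR}_\pi\,\mathbb E[E^\star]$, combining this with (16) proves the claim. ∎
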